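# What Would it Cost Not to Choose a Poverty Line?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When transfers are targeted on proxies for consumption, the best use of a budget depends on the poverty line. We ask how much more a single policy must spend to match the gap-minimizing policy at every line at once. If we compare against policies that leave a poverty rate of at least $\epsilon$ in some group, the worst-case factor is exactly $1+\ln(1/\epsilon)$. It is attained at all budgets by an explicit, weakly equitable rule built from conditional quantiles. More generally, one integral inequality describes all attainable guarantees. Minimizing a fixed non-affine convex loss cannot guarantee any finite factor, even if the loss is tailored to the population. In the lognormal model with residual standard deviation $\sigma$, the factor is of order $1+\min\{\sigma\sqrt{\ln(1/\epsilon)},\ln(1/\epsilon)\}$.

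## 1 Introduction

Sahoo, Blumenstock, Niehaus, Selker, and Wager (2026) estimate that targeted transfers could bring extreme poverty down to 1% in 34 countries for \$211B per year. Their preferred policy minimizes the poverty gap at the \$2.15 line, using only household characteristics that a government could verify. They acknowledge that the line is arbitrary. It also changes: at the World Bank's revised line, their estimate is 64% higher.

With perfect information, disagreement about the line need not affect who is paid from a given budget. Raising the lowest consumption levels to a common floor minimizes the gap at every line. With proxies this is no longer so.

Suppose that in one region a tenth of households consume about \$1 a day and the rest about \$10, while in another everyone consumes about \$2.50. A small budget should go to the first region if the line is \$2, and to the second if it is \$3. The second policy achieves nothing at the lower line, and the first needs ten times the budget to compete at the higher one. A policy that spends the original budget in the first region and another 90% of it in the second matches both. How much would it cost to match the optimum at *every* line?

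**Targeting Without a Line.** We study families of policies, indexed by budget, that may depend on the population but not on a poverty line. The *markup* of such a family is the factor by which its budget must exceed that of a line-specific optimum in order to leave no larger a gap.

Our construction replaces the poverty line with a curve. The gap-minimizing policy puts a floor under one conditional quantile of consumption. We divide the budget among many quantiles and raise a floor under each in turn. The resulting family is weakly equitable in the sense of Sahoo et al., and no household's transfer falls as the budget grows.

**The Cost of Line-Free Transfers.** Let $\lambda$ be the highest poverty rate that the line-specific optimum leaves in any group. Our main result (Theorem 3) is that a nonincreasing markup $K(\lambda)$ is attainable in every population if and only if
$$\frac{1}{K(1-)}+\int_0^1\frac{d\lambda}{\lambda K(\lambda)}\le 1 .$$
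Matching all optima with $\lambda\ge\epsilon$ therefore costs a factor of exactly $1+\ln(1/\epsilon)$ in the worst case. With no extra budget, one policy comes within $1/e$ per dollar spent of the optimum for every line and every normalized convex poverty measure, and this constant is also sharp (Theorem 6).

One might instead try to avoid the line by maximizing a smooth welfare function, or by minimizing an average of gaps over lines. We show that this approach can fail by an arbitrarily large factor, however the function is chosen (Theorem 5). Convex loss minimization, the source of equitable policies in Sahoo et al., thus misses the equitable families that are robust to the line.

**Related Work.** Our question joins two literatures. The first concerns poverty comparisons and transfer design. Atkinson (1987) and Foster and Shorrocks (1988) characterize when one distribution has less poverty than another at all lines, and Duclos, Makdissi, and Wodon (2005) give such tests for marginal program reforms. These tests detect agreement among lines, whereas we price disagreement. Optimal transfers for a fixed objective are studied by Bourguignon and Fields (1990) under full information, and by Kanbur (1987), De Wachter and Galiani (2006), Muller (2016), Yamin (2025), and Sahoo et al. (2026) under imperfect information. We know of no earlier bound on the budget needed to serve all lines at once.

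The second literature concerns decisions that are good for many objectives. Kumar and Kleinberg (2006) and Goel and Meyerson (2006) construct allocations that approximately majorize all feasible ones, with logarithmic factors. Their factors multiply outcomes, which here would include pre-transfer consumption, rather than the budget. Banerjee, Deo-Campo Vuong, and Kleinberg (2026) prove an objective-free optimality property of water-filling in online allocation.

For infinitesimal budgets our problem is linear and reduces to one-way trading (El-Yaniv et al., 2001), with the line playing the role of time. We take the log-uniform weights and the staircase lower bound from that tradition. The constants $1+\ln(\cdot)$ and $1/e$ are familiar there and in related pricing and packing problems (Zhou, Chakrabarty, and Lukose, 2008; Bergemann and Schlag, 2008; Ball and Queyranne, 2009), as are price-dependent guarantees (Chin et al., 2015; Angelopoulos et al., 2024). Letting quantiles take turns resembles picking and eating procedures in fair division (Bogomolnaia and Moulin, 2001).

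At finite budgets, each dollar paid lowers the value of the next, by an amount that depends on the line. We show that the linear constants nevertheless hold exactly, along a single equitable path through all budgets, and that no fixed loss function can be relied on to find such a path.

## 2 Targeting Transfers Without a Poverty Line

A population is a joint distribution of observable characteristics $X$ and consumption $Y\ge0$. We call each value $x$ a *group*, and write $F_x$ and $q_x$ for the distribution function and quantile function of $Y$ given $X=x$. All populations are taken to satisfy the following condition.

**Assumption 1 (Connected Supports).** Each $q_x$ is continuous on $(0,1)$.

This allows perfect information, where $q_x$ is constant. It also allows *imperfect proxies*, by which we mean that each $F_x$ has a positive continuous density on an interval starting at zero, essentially as in Sahoo et al. All of our lower bounds use imperfect proxies.

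A policy is a measurable function $t(x)\ge0$, and its cost is $\mathbb E[t(X)]$. At line $c$, its poverty gap and its worst conditional poverty rate are
$$P_c(t)=\mathbb E[(c-Y-t(X))_+],\qquad R_c(t)=\operatorname{ess\,sup}\,\mathbb P[Y+t(X)<c\mid X].$$
For $\lambda\in(0,1)$, define
$$t_{c,\lambda}(x)=(c-q_x(\lambda))_+,\qquad B(c,\lambda)=\mathbb E[t_{c,\lambda}(X)].\tag{1}$$
These are the gap-minimizing policies of Sahoo et al. Indeed, the function $s\mapsto\lambda s+\mathbb E[(c-Y-s)_+\mid X=x]$ has right derivative $\lambda-\mathbb P[Y<c-s\mid X=x]$. This is negative for $s<c-q_x(\lambda)$ and positive for $s>c-q_x(\lambda)$. Hence every policy $t$ satisfies
$$P_c(t_{c,\lambda})+\lambda B(c,\lambda)\le P_c(t)+\lambda\,\mathbb E[t(X)],\tag{2}$$
with equality only if $t=t_{c,\lambda}$ almost surely. Assumption 1 also gives
$$R_c(t)\le\lambda\iff t\ge t_{c,\lambda}\ \text{ a.s.}\tag{3}$$

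Thus $\lambda$ is the gap reduction bought by the marginal dollar. Under imperfect proxies it is also the poverty rate left in every group that is paid. In particular, a gap-minimizing policy that leaves a national poverty rate of at least $\epsilon$ has $\lambda\ge\epsilon$. For $B>0$ we write $c_B(\lambda)$ for the unique line at which $B(c,\lambda)=B$.

**Definition 1 (Line-Free Family and Markup).** A line-free family assigns to each budget $T\ge0$ a policy $t(\cdot;T)$ of cost at most $T$. It has markup $K:(0,1)\to[1,\infty]$ if, for all $T$, $c$, and $\lambda$,
$$B(c,\lambda)\le T/K(\lambda)\implies P_c(t(\cdot;T))\le P_c(t_{c,\lambda}).$$
For a constant $K\ge 1$, it has *markup $K$ at tolerance $\epsilon$* if this implication holds for all $\lambda\ge\epsilon$.

Some markup is unavoidable outside a narrow class of populations.

**Proposition 1.** *A family with markup $K\equiv1$ exists if and only if there are functions $a$ and $w$ such that, almost surely, $q_X(u)=a(X)+w(u)$ for all $u$. Under imperfect proxies, this holds only if $Y$ is independent of $X$.*

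### 2.1 Floor Policies

We use the equity criterion of Sahoo et al., with $\preceq$ denoting first-order stochastic dominance.

**Definition 2 (Weak Equity).** A family is weakly equitable if, for all $x,x'$ and $T'\le T$,
$$F_{Y+t(X;T')\mid X=x}\preceq F_{Y+t(X;T')\mid X=x'}\implies t(x;T)-t(x;T')\ge t(x';T)-t(x';T').$$

**Definition 3 (Floor Family).** A floor family is a line-free family of the form
$$t(x;T)=\sup_{0<u<1}\big(z(u;T)-q_x(u)\big)_+,\tag{4}$$
where $z(u;T)\ge0$ is nondecreasing in $T$.

Each group receives the least amount that lifts its whole quantile function above the curve $z$. The policy $t_{c,\lambda}$ corresponds to a curve equal to $c$ at $u=\lambda$ and zero elsewhere.

**Lemma 2.** *Every floor family is weakly equitable.*

## 3 Main Results

### 3.1 Attainable Markups

Given a probability measure $\nu$ on quantile levels, the *quantile sweep* $t_\nu$ visits the levels in increasing order. At level $u$ it spends $T\nu(du)$ on the groups whose post-transfer $u$-quantile is currently lowest. Appendix A gives the construction, which yields a floor family. Sweeps attain every guarantee that can be attained in all populations.

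**Theorem 3.** *Let $K:(0,1)\to[1,\infty]$ be nonincreasing. If*
$$I(K):=\frac1{K(1-)}+\int_0^1\frac{du}{uK(u)}\le1,\tag{5}$$
*then there is a measure $\nu$, depending only on $K$, such that $t_\nu$ has markup $K$ in every population. If $I(K)>1$, there is a population in which no line-free family, equitable or not, has markup $K$. This population has finitely many lognormal groups with a common log-variance.*

The groups in the lower bound are ordered by stochastic dominance. The cost therefore arises even when everyone agrees on which groups are poorer. Low lines favor modest transfers to many groups, while high lines favor large transfers to the poorest few.

**Corollary 4.** *The smallest markup at tolerance $\epsilon$ that is attainable in every population is $K_\epsilon=1+\ln(1/\epsilon)$. It is attained by the sweep with*
$$\nu_\epsilon(du)=\frac1{K_\epsilon}\Big(\delta_\epsilon(du)+\mathbb I(u>\epsilon)\frac{du}u\Big),\tag{6}$$
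*where $\delta_\epsilon$ is a unit mass at $\epsilon$. With no tolerance, the markup $2(1+\ln(1/\lambda))^2$ is attainable in every population, but no constant multiple of $1+\ln(1/\lambda)$ is.*

The worst-case factor is about 3.3 at a tolerance of 10% and 5.6 at a tolerance of 1%. The last statement of the corollary gives a family that requires neither a line nor a tolerance.

To see why the sweep works, fix a line and let $p$ be the worst conditional poverty rate that the sweep leaves. If $p\le\lambda$, then by (3) it pays every group at least as much as the optimum does. Otherwise, at each level $u<p$ some group's $u$-quantile remained below the line. Every dollar spent at that level thus reached a poor person with probability at least $u$. Every dollar that the sweep did not pay is worth at most $p$. The measure $\nu$ is chosen to balance these two quantities for all $p$ at once.

### 3.2 Loss Minimization

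Sahoo et al. obtain weakly equitable families by fixing a convex decreasing loss $L$ and minimizing $\mathbb E[L(Y+t(X))]$ at each budget. This includes maximizing log consumption. It also includes minimizing the expected gap under any prior over poverty lines.

**Theorem 5.** *For every $\epsilon\in(0,1)$ and $K\in[1,\infty)$, there is a population with finitely many groups and imperfect proxies that has the following property. If $L$ is convex, nonincreasing, and not affine on $(0,\infty)$, then no family that minimizes expected loss at every budget $T>0$ has markup $K$ at tolerance $\epsilon$.*

Affine losses are excluded because every policy that exhausts the budget minimizes them. Note the order of quantifiers: the loss may be chosen after seeing the population. In the same population, the sweep has markup $1+\ln(1/\epsilon)$.

The obstruction is that expected marginal utility is linear in a group's distribution. A bounded markup forces priorities among groups that violate this linearity, much as in the common-ratio paradox of Allais (1953).

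### 3.3 Variations and Extensions

#### 3.3.1 Other Poverty Measures

Let $\mathcal L$ be the set of losses $L(y)=\int(c-y)_+\,\mu(dc)$, where $\mu$ is a probability measure on $(0,\infty)$ with finite mean. These are the convex losses that decrease to zero, scaled to have slope $-1$ at the origin. Up to scale, they include every Foster–Greer–Thorbecke index with exponent at least one, at every line.

**Theorem 6.** *Fix $K\ge1$, and let $\nu$ have density $1/(Ku)$ on $(e^{-K},1)$. The following hold for every population and every $L\in\mathcal L$.*

*(a) For every $B\ge 0$ and every policy $t'$ of cost at most $B$,*
$$\mathbb E[L(Y+t_\nu(X;KB))]\le\mathbb E[L(Y+t'(X))]+e^{-K}B.$$

*(b) Suppose that $t'$ minimizes $\mathbb E[L(Y+t(X))+\lambda t(X)]$ for some $\lambda>e^{-K}$, and has cost $B$. Then $t_\nu(\cdot;T)$ has no greater expected loss than $t'$ whenever $T\ge KB/(1-e^{-K}/\lambda)$.*

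*No choice of line-free families achieves (a) in every population with a constant smaller than $e^{-K}$, even for poverty gaps alone.*

For $\epsilon<1/e$, take $K=\ln(1/\epsilon)+\ln\ln(1/\epsilon)$ in (b). One family then matches the optimum for all measures in $\mathcal L$, whenever $\lambda\ge\epsilon$, at a factor $(1+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. To first order, leaving the measure open adds nothing to the cost of leaving the line open.

#### 3.3.2 Poverty Rates

Sahoo et al. show that gap minimization also minimizes the worst conditional poverty rate. The sweep keeps this property at all lines, up to a constant.

**Proposition 7.** *If $T>0$, $\lambda\ge\epsilon$, and $B(c,\lambda)\le T/K_\epsilon$, then $R_c(t_{\nu_\epsilon}(\cdot;T))\le e\lambda$.*

#### 3.3.3 Lognormal Consumption

The lower bound in Theorem 3 uses very noisy proxies. To quantify the role of noise, consider the usual model behind a proxy means test,
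$$\ln Y=\ln m(X)+\sigma\xi,$$
where $\xi$ is independent of $X$ and has the standard normal distribution function $\Phi$. Let $K^*(\sigma,\epsilon)$ be the infimum of the markups at tolerance $\epsilon$ that are attainable for every distribution of $m(X)$.

**Theorem 8.** *For every $\bar u\in[\epsilon,1)$, each such population has a floor family with markup*
$$1+\sigma\big(\Phi^{-1}(\bar u)-\Phi^{-1}(\epsilon)\big)+\ln(1/\bar u)\tag{7}$$
*at tolerance $\epsilon$. Moreover, up to absolute constants, for all $\sigma>0$ and $\epsilon\le1/4$,*
$$K^*(\sigma,\epsilon)\asymp1+\min\big\{\sigma\sqrt{\ln(1/\epsilon)},\ \ln(1/\epsilon)\big\}.$$

For example, with $\sigma=0.4$ and $\epsilon=1\%$, taking $\bar u=3/4$ gives a markup below 2.5.

## 4 Discussion & Implications

Parties who disagree about the poverty line can agree on one transfer schedule at a cost that grows only logarithmically in the ambition of the program. The schedule needs no inputs beyond the conditional quantiles that gap minimization already estimates. It also remains valid when the line is revised or the budget is expanded.

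Our factors are worst-case guarantees and should not be read as cost estimates for any country. Sahoo et al. find that their gap-minimizing policies nearly maximize log consumption, which suggests that actual markups may be much closer to one. Running the sweep on their surveys would measure this directly. Two theoretical questions also remain open: the exact constant in Theorem 8, and the exact factor needed to match all convex measures in Theorem 6(b).

## A Algorithms

### A.1 The Quantile Sweep

Suppose first that $\nu$ puts weights $\nu_1,\dots,\nu_J>0$ on levels $u_1<\dots<u_J$. Given $T>0$, start from $t_0=0$. For $j=1,\dots,J$, solve for $z_j$ and update the policy as follows:
$$\mathbb E\big[(z_j-q_X(u_j)-t_{j-1}(X))_+\big]=T\nu_j,\qquad t_j(x)=\max\{t_{j-1}(x),\,z_j-q_x(u_j)\}.\tag{8}$$
As a function of $z_j$, the expectation is continuous, zero at zero, strictly increasing once positive, and unbounded. The solution is therefore unique. Step $j$ costs $T\nu_j$, and the output is $t_\nu(\cdot;T)=t_J$.

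For general $\nu$ we take a limit of such policies. The next lemma records the property that we need: the sweep overlaps substantially with each gap-minimizing policy that it does not contain.

**Lemma 9.** *For every population and every probability measure $\nu$ on $(0,1)$, there is a floor family $t_\nu$, given by (8) when $\nu$ has finite support, with the following properties. The policy $t=t_\nu(\cdot;T)$ costs exactly $T$. For every line $c$, with $p=R_c(t)$,*
$$\mathbb E[\min\{t(X),t_{c,u}(X)\}]\ge T\,\nu([u,p))\qquad\text{for all }0<u<p.\tag{9}$$

### A.2 Finite-Data Regime

A modest number of quantiles suffices. Let $\rho=\epsilon^{-1/J}$ and $u_j=\epsilon\rho^{j-1}$. Use weights $(\rho,\rho-1,\dots,\rho-1)/K$, where $K=1+J(\rho-1)$. Then $K\sum_{i\le j}u_i\nu_i=\epsilon\rho^j$, so $K\psi(p)\ge p$ for all $p>\epsilon$, with $\psi$ as in Lemma 10 below. The argument of Section B.4 then gives markup $K$ at tolerance $\epsilon$. At $\epsilon=1\%$, this bound is 100 with one level and 6.2 with twenty.

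The sweep may also be run on estimated conditional distributions $\hat F_x$ satisfying Assumption 1. A policy reduces the gap by $\mathbb E\int_0^{t(X)}F_X(c-s)\,ds$. So if $|\hat F_x-F_x|\le\eta$ everywhere, the bound in Theorem 6(a) increases by at most $\eta(K+1)B$.

## B Proofs

### B.1 Additional Lemmas

Write $\Delta_c(t)=P_c(0)-P_c(t)$ for the gap reduction. Taking $t=0$ in (2) gives
$$\Delta_c(t_{c,\lambda})\ge\lambda B(c,\lambda).\tag{10}$$
A group $x$ of mass $\pi$ contributes at most $\pi c$ to $\Delta_c(t)$, and also at most $\pi t(x)F_x(c)$. We use these two bounds without comment. Shifting the variable of integration in the normal tail gives
$$\Phi(-v-h)\le e^{-vh-h^2/2}\,\Phi(-v)\qquad(v,h\ge0).\tag{11}$$

The following two lemmas are proved in Appendix C.

**Lemma 10.** *Let $t=t_\nu(\cdot;T)$, $p=R_c(t)$, and $\psi(p)=\int_{(0,p)}u\,\nu(du)$. Every policy $t'$ of cost at most $B$ satisfies*
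$$P_c(t)-P_c(t')\le Bp-T\psi(p).$$

**Lemma 11.** *Let $s:(0,1)\to[0,1]$ be nondecreasing, with $s(1-)+\int_0^1s(u)u^{-2}du>1$. There is a population of finitely many lognormal groups with a common log-variance that has the following property. For every policy $t$ of cost at most $1$, there is a level $u$ with $s(u)>0$ such that $\Delta_c(t)<s(u)$ at every line with $B(c,u)\le1$.*

### B.2 Proof of Proposition 1

Suppose that $t$ has markup $1$. By the equality case of (2), for each $B>0$ and each $u$,
$$t(X;B)=(c_B(u)-q_X(u))_+\quad\text{a.s.}$$
Hence $q_X(u)-q_X(1/2)$ is almost surely constant on the event $\{q_X(1/2)<c_B(1/2)\}$. These events increase to the whole space as $B\to\infty$, so the difference is almost surely constant. Applying this to rational $u$ and using continuity gives the representation.

Conversely, under the representation, $t_{c,\lambda}=(c-w(\lambda)-a)_+$ is determined by its cost and increases with it. These policies form a family with markup $1$.

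Under imperfect proxies, $q_x(0+)=0$ for every $x$. So $a(X)$ is almost surely constant, and $Y$ is independent of $X$. ∎

### B.3 Proof of Lemma 2

For $T'\le T$ we have $t(x;T)\ge t(x;T')\ge0$. It follows from (4) that
$$t(x;T)-t(x;T')=\sup_u\big(z(u;T)-[q_x(u)+t(x;T')]\big)_+.$$
The bracket is the quantile function of post-transfer consumption at budget $T'$. The premise of Definition 2 says that it is pointwise no larger for $x$ than for $x'$. The increment for $x$ is therefore at least that for $x'$. ∎

### B.4 Proof of Theorem 3

Let $\phi=1/K$, a nondecreasing function with values in $[0,1]$.

**Sufficiency.** The case $\phi\equiv0$ is trivial, so assume $0<I(K)\le1$. We may replace $\phi$ by its right-continuous version, which strengthens the claim and leaves $I(K)$ unchanged. Finiteness of $I(K)$ forces $\phi(0+)=0$. Hence
$$\nu(du)=\frac1{I(K)}\Big(d\phi(u)+\frac{\phi(u)}u\,du\Big)$$
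is a probability measure on $(0,1)$. Integration by parts gives $\psi(p)=p\,\phi(p-)/I(K)\ge p\,\phi(p-)$.

Suppose that $B:=B(c,\lambda)\le T\phi(\lambda)$. Let $t=t_\nu(\cdot;T)$ and $p=R_c(t)$. If $p\le\lambda$, then $t\ge t_{c,\lambda}$ almost surely by (3). If $p>\lambda$, then $T\psi(p)\ge pT\phi(\lambda)\ge pB$, and Lemma 10 applies. In both cases $P_c(t)\le P_c(t_{c,\lambda})$.

**Necessity.** If $I(K)>1$, Lemma 11 applies to $s(u)=u\phi(u)$. Given any family in the resulting population, let $u$ be the level that the lemma provides for $t(\cdot;1)$. Choose $c$ with $B(c,u)=\phi(u)\in(0,1]$. By (10),
$$\Delta_c(t(\cdot;1))<u\phi(u)\le\Delta_c(t_{c,u}).$$
This violates Definition 1 at $T=1$. ∎

### B.5 Proof of Corollary 4

Markup $K$ at tolerance $\epsilon$ corresponds to the function equal to $K$ on $[\epsilon,1)$ and $\infty$ below $\epsilon$. For this function $I=(1+\ln(1/\epsilon))/K$, and the measure of Section B.4 is (6).

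For the remaining claims, substitute $v=\ln(1/u)$ in (5). The squared logarithm gives $I=\frac12+\frac12\int_0^\infty(1+v)^{-2}dv=1$. A multiple of $1+\ln(1/\lambda)$ gives $I=\infty$. ∎

### B.6 Proof of Theorem 5

**Construction.** Let $\theta=(1+\epsilon)/2$, $\eta=\epsilon/(2K)$, and $\gamma=\eta/4$. Choose $n$ with $\theta^n\le\eta/4$. Take lognormal distribution functions with a common log-variance $\sigma^2$:

- $H$, with median $1$;
- $C_k$, with median $3k+3$, for $0\le k\le n$;
- $W$, with median $3n+6$.

Define the mixtures
$$A_k=\theta C_k+(1-\theta)W,\qquad\tilde Z=\theta^nC_0+(1-\theta^n)W,\qquad Z=\gamma H+(1-\gamma)\tilde Z.$$
We identify groups with their distribution functions. The groups are, in order,
$$A_0,\ C_1,\ A_1,\ C_2,\ \dots,\ A_{n-1},\ C_n,\ Z.$$
Each has $M$ times the mass of its predecessor, where $M>8K\bar c/\epsilon$ and $\bar c=3n+5$.

Call $A_0,\dots,A_{n-1}$ and $C_n$ the *test groups*. Assign the line $3k+5$ to $A_k$ and the line $\bar c$ to $C_n$. Choose $\sigma$ small enough that:

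(i) Each test group $x$, with its line $c$, has $F_x(c-1)\ge\epsilon$, and every later group $x'$ has $F_{x'}(c)\le\eta$.

(ii) $Z>A_0$ on $(0,1]$.

Property (i) holds for small $\sigma$ because the lognormals concentrate at their medians and $\gamma+\theta^n\le\eta/2$. Property (ii) holds for small $\sigma$ because $Z\ge\gamma H$, while (11) gives $A_0\le C_0\le e^{-(\ln3)^2/(2\sigma^2)}H$ on $(0,1]$. Note also that $Z>\tilde Z$ on $(0,\infty)$.

**A bounded markup forces priorities.** Suppose that $t$ has markup $K$ at tolerance $\epsilon$. Fix a test group $x$ with mass $\pi$ and line $c$. Let $B=B(c,\epsilon)$ and $T=KB$.

By (i), the policy $t_{c,\epsilon}$ pays at least $1$ to $x$ and nothing to later groups. It pays no group more than $\bar c$, and the earlier groups have total mass at most $2\pi/M$. Thus $\pi\le B\le2\bar c\pi$.

We now use (10) and the markup, and bound the contributions of earlier groups, of $x$, and of later groups separately:
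$$\epsilon B\le\Delta_c(t(\cdot;T))\le\frac{2\bar c\pi}M+\pi\,t(x;T)+\eta KB.$$
Since $\eta K=\epsilon/2$, this gives $t(x;T)\ge\epsilon/2-2\bar c/M$. The budget constraint gives $t(x';T)\le T/(M\pi)\le2K\bar c/M$ for every later group $x'$. With $s_0=\epsilon/4$, we conclude that
$$t(x;T)>s_0>t(x';T).\tag{12}$$

For the first group $A_0$, the argument also works at smaller scales. Given $s\in(0,s_0]$, put $\tau=4s/\epsilon\le1$ and use the line $q_{A_0}(\epsilon)+\tau\le5$. Now $B=\pi\tau$ and there are no earlier groups. At $T=KB$, the same two estimates give
$$t(A_0;T)\ge\epsilon\tau/2>s>K\tau/M\ge t(Z;T).\tag{13}$$

**No loss has these priorities.** Suppose that $t$ also minimizes a convex nonincreasing loss $L$ at every positive budget. Write $-L'(y+)=g+\mu((y,\infty))$, where $g\ge0$ and $\mu$ is the second-derivative measure of $L$ on $(0,\infty)$. For a continuous distribution function $G$ and a transfer $s>0$, expected loss falls at the rate
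$$V_G(s)=g+\int_{(s,\infty)}G(y-s)\,\mu(dy).$$
This is finite, nonincreasing in $s$, and affine in $G$.

If $t(x;T)>s>t(x';T)$, then $V_x(s)\ge V_{x'}(s)$. Otherwise, moving a small sum from $x$ to $x'$ would lower the minimal expected loss, which is finite because a uniform transfer has finite loss.

Let $v_k=V_{C_k}(s_0)-V_W(s_0)$. Applying (12) to the pair $(A_k,C_{k+1})$ gives $\theta v_k\ge v_{k+1}$. Applying it to $(C_n,Z)$ gives $v_n\ge V_Z(s_0)-V_W(s_0)$. Therefore
$$V_{\tilde Z}(s_0)-V_W(s_0)=\theta^nv_0\ge v_n\ge V_Z(s_0)-V_W(s_0).$$
Since $Z>\tilde Z$ on $(0,\infty)$, this forces $\mu((s_0,\infty))=0$.

Next, (13) gives $V_{A_0}(s)\ge V_Z(s)$ for every $s\in(0,s_0]$. By (ii), this forces $\mu((s,s_0])=0$. Hence $\mu=0$ and $L$ is affine. ∎

### B.7 Proof of Theorem 6

Here $\psi(p)=(p-e^{-K})_+/K$. Let $t=t_\nu(\cdot;T)$ and $\bar p=\int R_c(t)\,\mu(dc)$. Integrating Lemma 10 over $c$ gives
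$$\mathbb E[L(Y+t(X))]-\mathbb E[L(Y+t'(X))]\le B\bar p-\frac TK\big(\bar p-e^{-K}\big).\tag{14}$$
Setting $T=KB$ proves (a).

For (b), suppose first that $\bar p\ge\lambda$. Then $\bar p-e^{-K}\ge\bar p\,(1-e^{-K}/\lambda)$, so the right side of (14) is nonpositive.

Suppose instead that $\bar p<\lambda$. For almost every $x$, the convex function $s\mapsto\mathbb E[L(Y+s)\mid X=x]+\lambda s$ has right derivative at $s=t(x)$ equal to
$$\lambda-\int\mathbb P[Y+t(x)<c\mid X=x]\,\mu(dc)\ge\lambda-\bar p>0.$$
Thus $t'\le t$ almost surely, since otherwise $\min\{t,t'\}$ would improve on $t'$. As $L$ is nonincreasing, (b) follows.

For sharpness, fix $0<\delta<e^{-K}$ and let $s(u)=(u-\delta)_+/K$. Then
$$s(1-)+\int_0^1s(u)u^{-2}du=\frac{\ln(1/\delta)}K>1.$$
Take the population of Lemma 11 and $B=1/K$. For any policy $t$ of cost at most $KB=1$, let $u$ be the level that the lemma provides, and let $c=c_B(u)$. By (10),
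$$\Delta_c(t)<(u-\delta)B\le\Delta_c(t_{c,u})-\delta B.$$
So the gap under $t$ exceeds that under $t_{c,u}$ by more than $\delta B$. ∎

### B.8 Proof of Proposition 7

Let $p=R_c(t_{\nu_\epsilon}(\cdot;T))$. If $p>\lambda$, then (9) at $u=\lambda$ gives
$$\frac T{K_\epsilon}\ge B(c,\lambda)\ge T\nu_\epsilon([\lambda,p))\ge\frac T{K_\epsilon}\ln\frac p\lambda.$$
Hence $p\le e\lambda$. ∎

### B.9 Proof of Theorem 8

**Upper bound.** We have $q_x(u)=m(x)w(u)$, where $w(u)=e^{\sigma\Phi^{-1}(u)}$. For $B>0$ let $t^B_u=t_{c_B(u),u}$, which costs $B$. The function
$$\frac{t^B_u(x)}{w(u)}=\Big(\frac{c_B(u)}{w(u)}-m(x)\Big)_+$$
has mean $B/w(u)$, which decreases in $u$. So $c_B(u)/w(u)$ decreases in $u$, and $t^B_u/w(u)$ is pointwise nonincreasing in $u$. Writing $w(u)=w(\epsilon)+\int_\epsilon^udw$, we obtain
$$\bar t^B:=\sup_{\epsilon\le u\le\bar u}t^B_u\le t^B_\epsilon+\int_\epsilon^{\bar u}t^B_v\,\frac{dw(v)}{w(v)}.$$
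Thus $\bar t^B$ costs at most $B\big(1+\ln(w(\bar u)/w(\epsilon))\big)$.

Let $\tilde t^B=t_{\nu_{\bar u}}(\cdot;K_{\bar u}B)$. If $c<c_B(\bar u)$, then $B(c,\bar u)<B=K_{\bar u}B\,\nu_{\bar u}(\{\bar u\})$, so (9) rules out $R_c(\tilde t^B)>\bar u$. By (3), letting $c\uparrow c_B(\bar u)$, we get $\tilde t^B\ge t^B_{\bar u}$ almost surely.

Both $\bar t^B$ and $\tilde t^B$ are therefore at least $t^B_{\bar u}$. Their maximum costs at most the sum of their costs minus $B$, which is at most $KB$ for $K$ as in (7). Define $t(\cdot;KB)=\max\{\bar t^B,\tilde t^B\}$. Taking the maximum of the two floors shows that this is a floor family.

Suppose that $B(c,\lambda)\le B$. If $\epsilon\le\lambda\le\bar u$, then $\bar t^B\ge t_{c,\lambda}$. If $\lambda>\bar u$, then $P_c(\tilde t^B)\le P_c(t_{c,\lambda})$ by Corollary 4. This proves (7). The choices $\bar u=\epsilon$ and $\bar u=1/2$ give the stated order, because $-\Phi^{-1}(\epsilon)\asymp\sqrt{\ln(1/\epsilon)}$ for $\epsilon\le1/4$.

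**Lower bound.** Define
$$a=-\tfrac12\Phi^{-1}(\epsilon),\qquad h=\frac{\ln25}a,\qquad d=h+\frac{\ln4}\sigma,\qquad N=\frac a{h+(\ln8)/\sigma}.$$
Then $N\asymp\min\{a^2,\sigma a\}$. Markups are at least $1$, so it suffices to show that $K\ge(N-2)/4$ when $N\ge2$.

Let $J=\lfloor N\rfloor-1$. Take groups $j=1,\dots,J$ with masses $\kappa2^j$, where $\kappa$ is a normalizing constant, and with
$$F_j(y)=\Phi\big(\sigma^{-1}\ln y-a-jd\big).$$
Define $F_{J+1}$ by the same formula. Put $c_j=2^{-j}$ and $\lambda_j=F_{j+1}(c_j)$. Our choice of $J$ ensures that $\lambda_j\ge\Phi(-2a)=\epsilon$.

By (11), $F_{i+1}(y)\le F_i(y/4)/25$ for $y\le1$. Hence
$$F_j(c_j/4)\ge25\lambda_j,\qquad F_i(c_j)\le25^{-(i-j-1)}\lambda_j\quad(i>j).$$
The policy $t_{c_j,\lambda_j}$ pays only groups $i\le j$, and pays each at most $c_j$. It thus costs at most $2\kappa$. By (3), it leaves a gap of at most
$$2\kappa\lambda_j+\kappa\lambda_j\sum_{k\ge1}2^k\,25^{-(k-1)}<5\kappa\lambda_j.$$
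A policy that pays group $j$ at most $c_j/2$ leaves a gap at $c_j$ of at least $\kappa2^j(c_j/4)F_j(c_j/4)>5\kappa\lambda_j$.

At budget $2K\kappa$, a family with markup $K$ must therefore pay every group $j$ more than $c_j/2$. This costs more than $J\kappa/2$, so $K\ge J/4\ge(N-2)/4$. ∎

## C Technical Proofs

### C.1 Proof of Lemma 9

At $T=0$ we use the zero floor. Assume below that $T>0$.

**Finite support.** The output of (8) is $\max_j(z_j-q_x(u_j))_+$, which has the form (4). By induction on $j$, both $z_j$ and $t_j$ are nondecreasing in $T$. Indeed, a larger $t_{j-1}$ lowers the left side of the equation for $z_j$, and a larger $T$ raises its right side. So $t_\nu$ is a floor family.

Suppose that $z_j\le c$ and $u\le u_j$. Any group paid in step $j$ has $t_j(x)=z_j-q_x(u_j)\le t_{c,u}(x)$. That step therefore raises $\mathbb E[\min\{t_{j-1},t_{c,u}\}]$ by its full cost $T\nu_j$. No step lowers this overlap, so for every $k$,
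$$\mathbb E[\min\{t_k,t_{c,u}\}]\ge T\sum_{j\le k}\nu_j\,\mathbb I(u_j\ge u,\ z_j\le c).\tag{15}$$
If $u_j<p$, then by (3) some group has $q_x(u_j)+t_J(x)<c$, and hence $z_j<c$. This proves (9).

**General $\nu$, rational $T$.** Choose finitely supported probability measures $\nu_n$, with rational atoms in $(0,1)$, that converge weakly to $\nu$. Run (8) with $\nu_n$. For rational $r\in(0,1)$, let $t_n^r$ be the policy after all steps with $u_j\le r$. Let $z_n(r;T)$ be the largest $z_j$ among these steps, or zero if there are none. Then
$$t_n^r(x)=\sup_{u\in\mathbb Q\cap(0,r]}\big(z_n(u;T)-q_x(u)\big)_+,\qquad\mathbb E[t_n^r(X)]=T\nu_n((0,r]).\tag{16}$$
In particular, $0\le t_n^r\le z_n(r;T)\le c_T(r)$.

By a diagonal argument, pass to a subsequence along which $z_n(r;T)\to z(r;T)$ for all rational $r$ and $T$. The limit is nondecreasing in both arguments. Define $t^r$ by (16) with $z$ in place of $z_n$, and let $t=\sup_rt^r$. This has the form (4), with floor zero at irrational levels.

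We claim that $t_n^r(x)\to t^r(x)$ for every $x$. Given $\eta>0$, use continuity of $q_x$ and finiteness of $q_x(0+)$ to split $(0,r]$ into finitely many intervals with rational endpoints, on each of which $q_x$ varies by at most $\eta$. For any floor that is nondecreasing on the rationals, the supremum in (16) is within $\eta$ of the maximum over the right endpoints. The claim follows.

Bounded convergence and the portmanteau theorem now give $T\nu((0,r))\le\mathbb E[t^r(X)]\le T$. Letting $r\uparrow1$ shows that $t$ costs $T$.

Let $p=R_c(t)$, and take $0<u'<u<r<p$ with $r$ rational. By (3), some group has $q_x(r)+t(x)<c$, so $z(r;T)<c$. Then $z_n(r;T)<c$ for large $n$, and (15) gives
$$\mathbb E[\min\{t_n^r,t_{c,u'}\}]\ge T\nu_n([u',r]).$$
Passing to the limit and using $t\ge t^r$, we get
$$\mathbb E[\min\{t,t_{c,u'}\}]\ge T\nu((u',r))\ge T\nu([u,r)).$$
Letting $r\uparrow p$ and $u'\uparrow u$ yields (9).

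**Irrational $T$.** Let $z(\cdot;T)$ be the supremum of $z(\cdot;T')$ over rational $T'<T$. Then $t(\cdot;T')\uparrow t(\cdot;T)$ as $T'\uparrow T$, so the cost is $T$. Since $R_c(t(\cdot;T'))\ge R_c(t(\cdot;T))$, inequality (9) passes to the limit.

Finally, by monotonicity in $T$, transfers are finite at all budgets outside a single null set of groups, which we discard. ∎

### C.2 Proof of Lemma 10

Given $X=x$, consumption is distributed as $q_x(U)$ with $U$ uniform on $(0,1)$. So every policy $t$ satisfies
$$P_c(t)=\int_0^1\mathbb E[(t_{c,u}-t)_+]\,du=\int_0^1\Big(B(c,u)-\mathbb E[\min\{t,t_{c,u}\}]\Big)du.$$
Therefore
$$P_c(t)-P_c(t')=\int_0^1\Big(\mathbb E[\min\{t',t_{c,u}\}]-\mathbb E[\min\{t,t_{c,u}\}]\Big)du.$$
For $u\ge p$, we have $t\ge t_{c,u}$ almost surely by (3), so the integrand is nonpositive. For $u<p$, it is at most $B-T\nu([u,p))$ by (9). By Fubini's theorem, $\int_0^p\nu([u,p))\,du=\psi(p)$. ∎

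### C.3 Proof of Lemma 11

For a grid $u_1<\dots<u_J$ in $(0,1)$, let $\beta_j=1/u_j-1/u_{j+1}$ for $j<J$, and let $\beta_J=1/u_J$. Then $\sum_{j\ge i}\beta_j=1/u_i$.

As the grid is refined, $\sum_j\beta_js(u_j)$ approaches $s(u_J)/u_J+\int_{u_1}^{u_J}s(u)u^{-2}du$. Taking $u_1$ near $0$ and $u_J$ near $1$, we can therefore fix a grid and $\eta\in(0,1)$ with
$$\sum_j\beta_js(u_j)>1+3\eta/u_1.\tag{17}$$

Take groups $1,\dots,J$ with masses $\pi_j>0$ satisfying $\sum_{i>j}\pi_i\le\eta\pi_j$, and let
$$F_j(y)=\Phi\big(\Phi^{-1}(u_j)+\sigma^{-1}\ln y\big).$$
Then $q_j(u_j)=1$. Choose $\sigma$ large enough that $F_j(2/\pi_J)\le u_j+\eta$ for every $j$.

Given a policy $t$ of cost at most $1$, let $S_j=\sum_{i\le j}u_i\pi_it(i)$. Then $\sum_j\beta_jS_j=\sum_i\pi_it(i)\le1$. By (17), some $j$ satisfies $S_j+3\eta<s(u_j)$.

Consider any line with $B(c,u_j)\le1$. Then $\pi_j(c-1)\le1$, so $c\le2/\pi_j\le2/\pi_J$. Groups $i\le j$ contribute at most $\sum_{i\le j}(u_i+\eta)\pi_it(i)\le S_j+\eta$ to $\Delta_c(t)$. Groups $i>j$ contribute at most $c\sum_{i>j}\pi_i\le2\eta$. Hence
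$$\Delta_c(t)\le S_j+3\eta<s(u_j),$$
and $u=u_j$ is the required level. ∎
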